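\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\One}{\mathbf{1}}

\begin{document}

\title{\large\bf AN ELEMENTARY PROOF OF ASYMPTOTIC EXPONENTIALITY OF FIRST EXIT TIMES
FOR A CLASS OF STOCHASTICALLY MONOTONE MARKOV PROCESSES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stochastically monotone Harris-recurrent Markov process on $[0,\infty)$ with a
limiting stationary distribution of full support and a limiting quasi-stationary distribution
on each interval $[0,A]$. Pollak and Tartakovsky proved that the exit time from $[0,A]$,
multiplied by the quasi-stationary probability of exit in one step, tends in law to
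Exponential(1) as $A\to\infty$, and that its moment generating function converges as well.
We derive both statements from two elementary inequalities and an induction, with no coupling
or regeneration. The proof also shows that, from any fixed initial state, the tail of the exit
time is geometric up to a relative error that vanishes uniformly in time.
\end{abstract}

\section{Introduction}

Let $X(n)$, $n=0,1,2,\dots$, be a nonnegative Markov process that settles into equilibrium, and
let $N_A$ be the first time it exceeds a high level $A$. One expects $N_A$ to be nearly
exponential. In change detection, this is a statement about the time to a false alarm.

The classical approach cuts the trajectory into regeneration cycles (Glasserman and Kou, 1995;
Asmussen, 2003). For stochastically monotone processes, Pollak and Tartakovsky (2009) identified
the standardizing constant through the quasi-stationary distribution and proved convergence of
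moment generating functions. Theirs is the only proof of this full statement that we know. It
shows that two independent copies of the process cross almost surely, couples the copies at the
crossing, and invokes the convergence of quasi-stationary to stationary distributions (Pollak
and Siegmund, 1986). A separate boundedness and subsequence argument then handles the moment
generating function.

The proof below needs none of these steps. In place of an almost sure crossing, it uses only
that the process started at $0$ is above a given level at some fixed time with
\emph{positive} probability. This gives a linear recursive inequality for the survival
probabilities, which bounds them from above and from below with a small relative error. The
moment generating function is then found by summing a geometric series.

Several ingredients have earlier sources. The comparison of the quasi-stationary and stationary
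distributions, reproved in Lemma~\ref{le1}, is due to Pollak and Siegmund (1986). Pollak and
Tartakovsky (2009) use the averaging step of that lemma, and they also let the process climb
from $0$ to a fixed level in order to bound a moment generating function. Our observation is
that an estimate of this last kind can carry the whole proof. Approximations with uniform
relative error are known for finite reversible chains (Aldous and Brown, 1992; Berestycki,
Hermon and Teyssier, 2026), and for finite nonreversible chains under escape, recurrence and
mixing hypotheses (Fernandez et al., 2016). We do not use those results.

Section~\ref{s:Results} states the theorem and its sharper form, and Section~\ref{s:Proof}
proves both. Section~\ref{s:Remarks} comments on the hypotheses, and
Section~\ref{s:Applications} applies the results to two detection procedures.

\section{Main Results}\label{s:Results}

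Throughout, $\{X(n)\}$ is a time-homogeneous Markov process on $[0,\infty)$. A superscript on
$\Pb$ or $\Eb$ indicates the initial state or the initial distribution. Put
\[
N_A=\min\{n\ge 1: X(n)>A\},
\]
and write $N_A^x$ for this time when $X(0)=x$.

\begin{definition}
The process is \emph{stochastically monotone} if $x\mapsto\Pb^x(X(1)\ge y)$ is nondecreasing
for every $y$.
\end{definition}

We use the term \emph{quasi-stationary} in its usual sense, as do Pollak and Tartakovsky (2009,
Section~2 and Lemma~2). Such a distribution $H_A$ on $[0,A]$ is unchanged by one step
conditioned on no exit:
\begin{equation}\label{qs}
\Pb^{H_A}\bigl(X(1)\le y \mid X(1)\le A\bigr)=H_A(y).
\end{equation}
(For large $A$ this property is in any case automatic for the limit in C2 below; see Remark~3.)

\begin{theorem}[Pollak and Tartakovsky, 2009]\label{th1}
Suppose that the process is stochastically monotone and satisfies the following conditions.

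\textbf{C1.} For every $x$, $\Pb^x(X(n)\le y)$ converges as $n\to\infty$ to a stationary
distribution $H(y)$ with support $[0,\infty)$.

\textbf{C2.} For $0\le x<A<\infty$, $\Pb^x(X(n)\le y\mid N_A>n)$ converges as $n\to\infty$ to a
quasi-stationary distribution $H_A(y)$.

Put $p_A=\Pb^{H_A}(X(1)>A)$. Then, for each fixed $x\ge0$, as $A\to\infty$:

\textbf{(i)} $p_AN_A^x$ converges in distribution to $\mathrm{Exponential}(1)$.

\textbf{(ii)} $\Eb\exp\{tp_AN_A^x\}\to 1/(1-t)$ for every $t<1$, and the mean and variance of
$p_AN_A^x$ both tend to $1$.
\end{theorem}

The original statement also assumes Harris recurrence and right-continuity of
$\Pb^x(X(1)\ge y)$ in $x$. We need neither, and the limits in C1 and C2 need hold only at
continuity points. We obtain Theorem~\ref{th1} from the following sharper statement.

\begin{theorem}\label{th2}
Under the conditions of Theorem~\ref{th1}, $p_A>0$, $p_A\to0$ as $A\to\infty$, and for each
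fixed $x\ge0$
\[
\lim_{A\to\infty}\ \sup_{n\ge0}\left|\frac{\Pb(N_A^x>n)}{(1-p_A)^n}-1\right|=0 .
\]
\end{theorem}

Here is the idea. By monotonicity, $0$ is the best starting point for survival. From $0$, the
process is above $B$ after $m$ steps with a probability $\delta>0$ that does not depend on $A$.
If starting from $B$ were appreciably worse than starting from $0$, the process would lose a
fixed fraction of its survival probability every $m$ steps. This is incompatible with
$p_A\to0$. So all fixed starting points are about equally good, and each is about as good as
$H_A$, from which the exit time is exactly geometric.

\section{Proof}\label{s:Proof}

Suppressing the dependence on $A$, write
\[
q=1-p_A,\qquad u_n(x)=\Pb^x(N_A>n),\qquad Pf(x)=\Eb^xf(X(1)).
\]
Let $\Dc$ be the class of nonincreasing functions $f:[0,\infty)\to[0,1]$. Each $f\in\Dc$ is a
mixture $\int_0^1\One_{\{f>s\}}\,ds$ of indicators of initial intervals, so monotonicity means
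that $P$ maps $\Dc$ into $\Dc$. Since $u_0=1$ and $u_{n+1}=P(\One_{[0,A]}u_n)$, every $u_n$ is
nonincreasing.

\begin{lemma}\label{le1}
For all $B\ge0$ and $n\ge0$,
\begin{equation}\label{sandwich}
H(B)\,u_n(B)\le q^n\le u_n(0).
\end{equation}
\end{lemma}

\begin{proof}
Let $F_n(y)=\Pb^0(X(n)\le y)$ and $G_n(y)=\Pb^0(X(n)\le y\mid N_A>n)$, so that $G_0=F_0$. If
$G_n\ge F_n$, then for $y\le A$ monotonicity gives
\begin{equation}\label{step}
G_{n+1}(y)=\frac{\Pb^{G_n}(X(1)\le y)}{\Pb^{G_n}(X(1)\le A)}
\ge \Pb^{F_n}(X(1)\le y)=F_{n+1}(y),
\end{equation}
while $G_{n+1}(y)=1$ for $y>A$. Hence $G_n\ge F_n$ for all $n$, and in the limit $H_A\ge H$.

By \eqref{qs} and the Markov property, $q^n=\int u_n\,dH_A$. As $u_n$ is nonincreasing, this
integral lies between $H_A(B)u_n(B)$ and $u_n(0)$.
\end{proof}

\begin{lemma}\label{le2}
For each $B\ge0$ there are $m\ge1$ and $\delta\in(0,1]$, not depending on $A$, such that
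\begin{equation}\label{rec}
u_{n+m}(0)\le(1-\delta)\,u_n(0)+\delta\,u_n(B)\quad\text{for all } n\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Since $H(B)<1$, C1 provides an $m\ge1$ with $\delta=\Pb^0(X(m)>B)>0$. Ignoring exits during the
first $m$ steps gives $u_{n+m}(0)\le\Eb^0u_n(X(m))$. Now $u_n(X(m))$ is at most $u_n(B)$ when
$X(m)>B$, and at most $u_n(0)$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
By \eqref{sandwich} and C1, $q^n\le u_n(0)\le\Pb^0(X(n)\le A)<1$ for large $n$, so $q<1$. Taking
$n=1$ in \eqref{sandwich} gives $q\ge H(B)\Pb^B(X(1)\le A)$. Letting $A\to\infty$ and then
$B\to\infty$ shows that $q\to1$.

\emph{Upper bound.} Fix $K>1$. Choose $B$ with $H(B)>1/K$, and take $m,\delta$ from
Lemma~\ref{le2}. Since $q\to1$, for all large $A$
\[
1\le(1-\delta)K+\frac{\delta}{H(B)}\le Kq^m .
\]
For these $A$ we claim that
\begin{equation}\label{upper}
u_n(0)\le Kq^n\quad\text{for all } n\ge0 .
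\end{equation}
This holds for $n<m$, because then $Kq^n\ge1$. If it holds for $n$, then \eqref{rec} and
\eqref{sandwich} give
\[
u_{n+m}(0)\le\Bigl[(1-\delta)K+\frac{\delta}{H(B)}\Bigr]q^n\le Kq^{n+m},
\]
which completes the induction.

\emph{Lower bound.} Let $m',\delta'$ be the constants of Lemma~\ref{le2} for $B=x$. They depend
on neither $A$ nor $K$. By \eqref{sandwich}, \eqref{rec} and \eqref{upper},
\[
q^{n+m'}\le u_{n+m'}(0)\le(1-\delta')Kq^n+\delta'u_n(x).
\]
Since also $u_n(x)\le u_n(0)$, for all large $A$ we have
\[
\frac{q^{m'}-(1-\delta')K}{\delta'}\le\frac{u_n(x)}{q^n}\le K\quad\text{for all } n\ge0 .
\]
Let $A\to\infty$ and then $K\downarrow1$. Both bounds tend to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1} (i)]
For $s\ge0$, Theorem~\ref{th2} gives
\[
\Pb(p_AN_A^x>s)=(1+o(1))(1-p_A)^{\lfloor s/p_A\rfloor}\to e^{-s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1} (ii)]
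Let $t<1$ and $z=e^{tp_A}$, so that $zq\le e^{(t-1)p_A}<1$. The relative error in
Theorem~\ref{th2} is uniform in $n$, so
\[
\Eb z^{N_A^x}=1+(z-1)\sum_{n\ge0}z^nu_n(x)=1+(1+o(1))\frac{z-1}{1-zq}
\to1+\frac{t}{1-t}=\frac1{1-t}.
\]
In the same way, $\Eb N_A^x=\sum_nu_n(x)\sim1/p_A$ and
$\Eb(N_A^x)^2=\sum_n(2n+1)u_n(x)\sim2/p_A^2$. These give the limits of the mean and the variance.
\end{proof}

\section{Remarks}\label{s:Remarks}

\noindent 1. Section~\ref{s:Proof} uses the limits in C1 and C2 only for $x=0$. Of $H$ it uses
only that it is a probability distribution with unbounded support.

\medskip
\noindent 2. Condition C2 can be dropped if $p_A$ is replaced by $1-\lambda$, where
$\lambda=\lambda_A=\lim_nu_n(0)^{1/n}$. Indeed, $F_0\ge F_1\ge\cdots$ by monotonicity, so
$G_k\ge F_k\ge H$, and therefore
\[
H(B)u_n(B)\le\int u_n\,dG_k=\frac{u_{k+n}(0)}{u_k(0)}\le u_n(0).
\]
For large $A$, the case $n=1$ shows inductively that $u_k(0)>0$, so that $G_k$ is defined. The
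right-hand inequality is the classical ``new better than used'' property of passage times (for
related results see Brown and Chaganty, 1983). By Fekete's subadditivity lemma, it implies that
$\lambda$ exists. Multiply over $k=0,n,\dots,(j-1)n$, take $j$th roots and let $j\to\infty$. The
result is \eqref{sandwich} with $\lambda$ in place of $q$, and \eqref{sandwich} is the only
property of $q$ used after Lemma~\ref{le1}.

\medskip
\noindent 3. One might read C2 as asserting only that $G_n$ has a weak limit $H_A$, without
\eqref{qs}. The original proof takes \eqref{qs} for granted, and it follows at once from
\eqref{step} when $\Pb^x(X(1)\le y)$ is continuous in $x$. For completeness, we show that under
monotonicity and C1 it holds for all large $A$ without any continuity. Thus the limits in both
theorems remain valid on this reading. To pass to the limit in \eqref{step}, it suffices to
prove that
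\begin{equation}\label{conv}
\int f\,dG_n\to\int f\,dH_A\quad\text{for every } f\in\Dc .
\end{equation}

Take $m,\delta$ from the proof of Lemma~\ref{le2} with $B=1$. By Remark~2, for large $A$ we have
$\lambda^m>1-\delta$ and $\lambda^n\le u_n(0)\le2\lambda^n$ for all $n$. Fix such an $A$. Let
$Qf=P(\One_{[0,A]}f)$, so that $\int f\,dG_n=Q^nf(0)/u_n(0)$. For $f\in\Dc$ define $f_k\in\Dc$ by
\[
f_0=f,\qquad f_{k+1}=P\bigl((f_k-f_k(A))^+\bigr),
\]
a construction suggested by the duality of Siegmund (1976). Then $Qf_k=f_k(A)u_1+f_{k+1}$, and
hence
\begin{equation}\label{dec}
Q^nf=\sum_{k<L}f_k(A)\,u_{n-k}+Q^{n-L}f_L,\qquad 0\le L\le n .
\end{equation}

We first check that $f_k(0)=o(\lambda^k)$. Evaluating \eqref{dec} at $0$ with $L=n$ gives
$\sum_{k<n}\lambda^{-k}f_k(A)+\lambda^{-n}f_n(0)\le2$. So $f_k(A)=o(\lambda^k)$, and
$a=\limsup_k\lambda^{-k}f_k(0)$ is finite. By C1, choose $l$ with $c=\Pb^A(X(l)\le1)>0$.
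Iterating the inequalities $f_{k+1}\le Pf_k\le f_{k+1}+f_k(A)$, we get
\begin{gather*}
c\,f_k(1)\le P^lf_k(A)\le\sum_{j=0}^lf_{k+j}(A)=o(\lambda^k),\\
f_{k+m}(0)\le P^mf_k(0)\le(1-\delta)f_k(0)+\delta f_k(1).
\end{gather*}
Thus $\lambda^ma\le(1-\delta)a$, which forces $a=0$.

Next, $0\le Q^{n-L}f_L\le f_L(0)u_{n-L}$. So for $f,g\in\Dc$ and $n\ge L$, \eqref{dec} yields
\[
\Bigl|\int(f-g)\,dG_n\Bigr|\le2\sum_{k<L}\lambda^{-k}|f_k(A)-g_k(A)|
+2\lambda^{-L}\bigl(f_L(0)+g_L(0)\bigr).
\]
Let $f$ be the indicator of an initial interval, and let $g$ run through a sequence of continuous
members of $\Dc$ that tends pointwise to $f$. Each $g$ satisfies \eqref{conv}. By bounded
convergence, $\int g\,dH_A\to\int f\,dH_A$ and $g_k\to f_k$ pointwise for each $k$. Therefore
\[
\limsup_{n\to\infty}\Bigl|\int f\,dG_n-\int f\,dH_A\Bigr|\le4\lambda^{-L}f_L(0),
\]
and the right side tends to $0$ as $L\to\infty$. Taking mixtures of such indicators proves
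\eqref{conv}.

\section{Examples and Applications}\label{s:Applications}

Let $Z_1,Z_2,\dots$ be i.i.d.\ with $\Eb Z_1<0$ and $\Pb(Z_1>0)>0$, and let
$S_k=Z_1+\dots+Z_k$, $S_0=0$. When the $Z_n$ are log-likelihood ratios, the recursions
\[
X(n)=(1+X(n-1))e^{Z_n}\qquad\text{and}\qquad X(n)=\max\{0,X(n-1)+Z_n\}
\]
define the Shiryaev--Roberts and CUSUM statistics, the two examples of Pollak and Tartakovsky
(2009). Both are stochastically monotone. Reversing the order of $Z_1,\dots,Z_n$ shows that,
from $X(0)=0$, they converge in law to $\sum_{k\ge1}e^{S_k}$ and $\max_{k\ge0}S_k$,
respectively. These limits are finite because $\Eb Z_1<0$, and have unbounded support because
$\Pb(Z_1>0)>0$.

By Remarks~1 and~2, the conclusions of both theorems hold for these statistics with
$1-\lambda_A$ as the standardizing constant, whether or not $Z_1$ has a continuous distribution.
In particular, for fixed $x$, the conditional probability of a false alarm in a window of $k$
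observations satisfies
\[
\Pb(N_A^x\le n+k\mid N_A^x>n)=1-(1+o(1))\lambda_A^k\qquad\text{as } A\to\infty,
\]
uniformly in the position $n$ and the length $k$ of the window.

\begin{thebibliography}{99}

\bibitem{AB} {\sc Aldous, D.J. and Brown, M.} (1992). Inequalities for rare events in
time-reversible Markov chains I. In {\it Stochastic Inequalities}, IMS Lecture Notes Monogr.\
Ser.\ {\bf 22}, 1--16.

\bibitem{As} {\sc Asmussen, S.} (2003). {\it Applied Probability and Queues}, 2nd ed. Springer,
New York.

\bibitem{BHT} {\sc Berestycki, N., Hermon, J. and Teyssier, L.} (2026). Stationary hitting times
on vertex-transitive graphs. arXiv:2601.03864.

\bibitem{BC} {\sc Brown, M. and Chaganty, N.R.} (1983). On the first passage time distribution
for a class of Markov chains. {\it Ann.\ Probab.} {\bf 11}, 1000--1008.

\bibitem{FMNSS} {\sc Fernandez, R., Manzo, F., Nardi, F.R., Scoppola, E. and Sohier, J.} (2016).
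Conditioned, quasi-stationary, restricted measures and escape from metastable states.
{\it Ann.\ Appl.\ Probab.} {\bf 26}, 760--793. arXiv:1410.4814.

\bibitem{GK} {\sc Glasserman, P. and Kou, S.-G.} (1995). Limits of first passage times to rare
sets in regenerative processes. {\it Ann.\ Appl.\ Probab.} {\bf 5}, 424--445.

\bibitem{PS} {\sc Pollak, M. and Siegmund, D.} (1986). Convergence of quasi-stationary to
stationary distributions for stochastically monotone Markov processes. {\it J.\ Appl.\ Probab.}
{\bf 23}, 215--220.

\bibitem{PT} {\sc Pollak, M. and Tartakovsky, A.G.} (2009). Asymptotic exponentiality of the
distribution of first exit times for a class of Markov processes with applications to quickest
change detection. {\it Theory Probab.\ Appl.} {\bf 53}, 430--442. Numbering refers to
arXiv:math/0609780.

\bibitem{Si} {\sc Siegmund, D.} (1976). The equivalence of absorbing and reflecting barrier
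problems for stochastically monotone Markov processes. {\it Ann.\ Probab.} {\bf 4}, 914--924.

\end{thebibliography}

\end{document}
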